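# A Tight Bound for Inferring a Union of Halfspaces from Examples

Claude

*Autonomous unpublished manuscript*

Given $n$ positive points and a set of negative points, the task is to cover the positive points by as few halfspaces as possible without covering a negative point. Akutsu and Ott proved that this problem is hard to approximate within $n^{1-\epsilon}$. We determine its approximability: the factor $O(n/\log n)$ is attainable in polynomial time, and the factor $o(n/\log n)$ is attainable if and only if $FPT=W[P]$. For randomized algorithms, the corresponding equivalence holds even when two halfspaces are known to suffice. Both results hold for 0-1 points, and hence for mixtures of position specific score matrices. We also obtain the optimal trade-off between running time and approximation factor under the Exponential Time Hypothesis.

## 1 Introduction

When no hyperplane separates the *positive examples* from the *negative examples*, a natural next choice of classifier is a union of a few halfspaces. Akutsu and Ott [1] studied such unions in connection with mixtures of *position specific score matrices* (PSSMs) in Bioinformatics. Their problem is the following. All halfspaces are closed.

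**Problem 1.**
Given finite sets $POS,NEG\subset\mathbb Q^d$, cover $POS$ by the smallest possible number of halfspaces, each disjoint from $NEG$.

We write $n=|POS|$ and $m=|NEG|$. The optimum is denoted by $OPT$ and the bit length of the input by $|I|$. A subset of $POS$ is *separable* if it lies in a halfspace disjoint from $NEG$. This can be tested by linear programming.

Megiddo [20] and Blum and Rivest [7] showed that deciding whether $OPT\le2$ is NP-complete. The main theorem of [1] excludes approximation within $n^{1-\epsilon}$ unless $ZPP=NP$, by a reduction from graph coloring. With later results on coloring, that reduction gives $n^{1-\epsilon}$ under $P\ne NP$ [12, 24]. It also gives $n/2^{(\log n)^{3/4+\epsilon}}$ unless NP has randomized quasi-polynomial time algorithms [15]. It cannot give $n/\log n$, because coloring is approximable within $O(n(\log\log n)^2/\log^3n)$ [13].

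Under the promise $OPT\le2$, it is NP-hard to find any constant number of halfspaces [2] (see also [16]). Combining [2] with [17] makes $2^{(\log n)^{\Omega(1)}}$ halfspaces quasi-NP-hard to find. The recent subexponential learning algorithms for two halfspaces [3, 18] output classifiers of other forms.

In this paper, we prove that Problem 1 is approximable within $o(n/\log n)$ in polynomial time if and only if $FPT=W[P]$ (Theorem 1 and Corollary 1). A standard partitioning algorithm attains $O(n/\log n)$, so the factor is optimal. The assumption $FPT\ne W[P]$ implies $P\neq NP$ and follows from the Exponential Time Hypothesis (ETH). By the equivalence, it cannot be weakened.

Under the randomized form of the assumption, $o(n/\log n)$ halfspaces cannot be found even when $OPT\le2$ (Theorem 2). With $W[1]$ in place of $W[P]$, this remains true when $m,d\le n^\epsilon$, so the bound is also tight in terms of the total number of examples (Theorem 3). We have not derandomized these two reductions. Finally, under ETH, the factor $n/\tau$ takes time $2^{\Theta(\tau)}|I|^{O(1)}$ (Theorems 4 and 5).

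Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. As is usual in parameterized complexity, $o(n/\log n)$ is meant effectively: it means at most $n/(g(n)\log n)$ for all large $n$, where $g$ is computable, nondecreasing and unbounded.

## 2 Hardness Results

A PSSM for strings of length $l$ over $\Sigma$ gives a real score to each pair of a position and a letter. The score of a string is the sum over its positions.

**Problem 2.** (Mixture of PSSMs)
Given $n$ positive strings and a set of negative strings in $\Sigma^l$, find a threshold and as few PSSMs as possible such that each positive string, and no negative string, reaches the threshold under some PSSM.

Encoding letters as unit vectors turns Problem 2 into a special case of Problem 1 [1]. For $\Sigma=\{0,1\}$, the score functions are exactly the affine functions, so Problem 2 is the same as Problem 1 on 0-1 points. We reduce from the following problem.

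**Problem 3.** (Circuit Satisfiability over a Large Alphabet)
Given $k\ge2$, $q=2^b$, and a circuit $C$ with $k$ inputs and $s\le q$ gates, each gate being a function $\mathbb F_q^2\to\mathbb F_q$ listed as a table, decide whether $C$ outputs 1 on some input. The parameter is $k$.

The class $FPT$ consists of the parameterized problems decidable in time $f(k)|x|^{O(1)}$ for a computable $f$. We write $BPFPT$ for its bounded-error randomized version. The class $W[P]$ allows the same time and $f(k)\log|x|$ nondeterministic bits [10].

Problem 3 is $W[P]$-complete. To see hardness, simulate the machine by a Boolean circuit, take $q$ at least $|x|$ and at least the number of gates, and pack the guessed bits into words of $b$ bits. The case $s\le k^2$ is $W[1]$-hard, since adjacency gates and AND gates express $k$-Clique. For earlier uses of $W[P]$ in inapproximability, see [19].

Below, *large* $q$ means that $q$ exceeds a computable function of $k$. Instances with smaller $q$ are solved by exhaustive search. The exponent in $q^{O(1)}$ never depends on $k$.

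The plan is to let each positive point impose a few bits of an encoding of the input of $C$ on a linear relaxation of $C$. Any $O_k(\log n)$ points will carry enough information to make the relaxation exact. We begin with a standard perturbation bound and a translation of linear systems into 0-1 examples.

**Proposition 1.**
Let $B\boldsymbol v\le\boldsymbol c$ be an infeasible system in $V$ variables with integer entries of absolute value at most $U$, where $U\ge1$. Then $B\boldsymbol v\le\boldsymbol c+\epsilon\boldsymbol 1$ is infeasible for every $\epsilon<((V+1)U)^{-(V+2)}$.

(Proof)
By Farkas' lemma, there is $\boldsymbol z\ge0$ with $\boldsymbol z^TB=0$ and $\boldsymbol z^T\boldsymbol c=-1$. A basic solution has at most $V+1$ nonzero entries, each at most $(V+1)!\,U^{V+1}$ by Cramer's rule. Hence $\boldsymbol z^T(\boldsymbol c+\epsilon\boldsymbol 1)<0$. □

For systems $\mathcal L_1,\dots,\mathcal L_n$ of linear inequalities in common variables, call $S\subseteq[n]$ *feasible* if the systems $\mathcal L_i$ with $i\in S$ have a common solution.

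**Proposition 2.**
From $n\ge2$ systems of non-strict inequalities with integer entries written in unary, one can construct in polynomial time sets of 0-1 points $POS=\{\boldsymbol p_1,\dots,\boldsymbol p_n\}$ and $NEG$ such that, for every nonempty $S\subseteq[n]$:

(i) if $S$ is feasible, then $\{\boldsymbol p_i\mid i\in S\}$ is separable;

(ii) if $\{\boldsymbol p_i\mid i\in S\}$ is separable and $i'\in S$, then $S-\{i'\}$ is feasible.

(Proof)
We first make all inequalities strict and homogeneous, with coefficients $0,\pm1$. Introduce a variable $v_0$ standing for the constant 1. Give every variable enough copies, and equate them in every system. Replace each term $av$ by a signed sum of $|a|$ copies of $v$. Each inequality now reads $\ell(\boldsymbol v)\le0$ with coefficients $0,\pm1$.

Let $V$ be the number of variables and $h=\lceil(V+2)\log(V+1)\rceil$. With new variables $e_j,e'_j$ and with $e_0=v_0$, replace each inequality by $\ell(\boldsymbol v)<e_h$, and add to every system
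$$v_0>0,\qquad e_j<e'_j,\qquad e_j+e'_j<e_{j-1}\qquad(j\in[h]).$$
An old solution extends by $v_0=1$, $e_j=4^{-j}$ and $e'_j=2\cdot4^{-j}$. A new solution, scaled so that $v_0=1$, has $e_h<2^{-h}$. By Proposition 1, the feasible sets are unchanged.

Rename the variables $u_1,u_2,\dots$. The points have coordinates $(i,j,+)$, $(i,j,-)$ and $(i,0)$, for each $i\in[n]$ and each variable $u_j$. The point $\boldsymbol p_i$ has 1 exactly in the coordinates whose first entry is $i$. There are two kinds of negative points.

- For each $i$ and $j$, take $\boldsymbol p_i$ and change the coordinates $(i,j,+)$ and $(i,j,-)$ to 0.
- For each $i'\ne i$ and each inequality $\sum_{j\in J}\eta_ju_j<0$ of $\mathcal L_i$, where $\eta_j=\pm1$, take $\boldsymbol p_i$ and change the coordinates $(i',j,\eta_j)$, $j\in J$, to 1.

For (i), let $\boldsymbol u$ be a common solution. Put $w_{i,j,\pm}=\pm u_j+\delta$ for a small $\delta>0$. Choose $w_{i,0}$ so that $\boldsymbol w\cdot\boldsymbol p_i$ is 0 for $i\in S$ and is sufficiently negative for $i\notin S$. For $i\in S$, both kinds of change strictly decrease the inner product with $\boldsymbol w$. Thus $\boldsymbol w\cdot\boldsymbol x\ge0$ is the required halfspace.

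For (ii), let $\boldsymbol w\cdot\boldsymbol x\ge\theta$ be a separating halfspace. Comparing $\boldsymbol p_{i'}$ with the negative points of the first kind gives $w_{i',j,+}+w_{i',j,-}>0$. Put $u_j=(w_{i',j,+}-w_{i',j,-})/2$. Then $\eta u_j<w_{i',j,\eta}$ for both signs $\eta$. For $i\in S-\{i'\}$, comparing $\boldsymbol p_i$ with the negative points of the second kind gives
$$\sum_{j\in J}\eta_ju_j<\sum_{j\in J}w_{i',j,\eta_j}<0$$
for every inequality of $\mathcal L_i$. □

Next we define the relaxation. It has three parameters: an integer $D\ge k$ and a finite set $Z$, both depending only on $k$, and an integer $P\ge2$. Let $Y=\mathbb F_q\times Z$, and identify $Y$ with $\{0,\dots,|Y|-1\}$. For large $q$, we have $|Y|\le q^2$ and can fix distinct $\xi_1,\dots,\xi_D\in\mathbb F_q$.

Form a circuit with inputs $y_j=(a_j,\zeta_j)\in Y$ for $j\in[D]$. It has one subcircuit for each $k$-element set $J\subseteq[D]$. This subcircuit computes the coefficients of the polynomial of degree less than $k$ through the points $(\xi_j,a_j)$, $j\in J$, and feeds them to its own copy of $C$. Extracting the $a_j$ and forming $k$ linear combinations takes $k^2$ gates, so the subcircuit has $s+k^2$ gates. Inputs and gates are called *wires*.

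A *local solution* $\mu$, in the style of Sherali and Adams [22], assigns to each set $T$ of at most three wires a nonnegative measure $\mu_T$ on the assignments to $T$, subject to these conditions:

- $\mu_{T'}$ is the marginal of $\mu_T$ whenever $T'\subseteq T$;
- if $T$ consists of a gate and its arguments, then $\mu_T$ vanishes on the assignments that violate the gate;
- the measure of the output gate of each subcircuit is supported on the value 1.

The common total measure is the *mass* $|\mu|$. We write $\mu_j$ for the measure of $y_j$.

We strengthen local solutions by a tree of disjunctions [5], which distinguish values by their residues modulo small primes, as in [11]. The tree has depth $D$. Each inner node $\nu$ has a child $\nu(p,r)$ for each of the first $P$ primes $p$ and each residue $r$ modulo $p$. A *tree solution* places a local solution $\mu^\nu$ at each node so that, for $\nu$ at depth $j-1$ and for every $p$,
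$$\mu^\nu=\sum_r\mu^{\nu(p,r)},\qquad \mu_j^{\nu(p,r)}(y)=0\ \text{ unless }y\equiv r\pmod p.$$
In particular, supports can only shrink as we descend.

Tree solutions are described by a homogeneous linear system $\mathcal Q$ with coefficients $0,\pm1$. Since the $P$-th prime is at most $P^2$, the tree has at most $2P^{3D}$ nodes. Thus $\mathcal Q$ has $q^{O(1)}P^{3D}$ variables and inequalities for large $q$.

Suppose $C(x)=1$ and $\zeta\in Z^D$. Put $a_j=\sum_{l=1}^kx_l\xi_j^{l-1}$ and evaluate all gates. The point masses at the resulting values form a local solution. Place it at each node whose residues agree with $y_1,\dots,y_D$, and place zero elsewhere. We call this tree solution the *integral solution* for $(x,\zeta)$.

Given $\Lambda\subseteq Y$, call a local solution $\lambda$ *light* if $\lambda_j(\Lambda)>0$ for fewer than $k$ indices $j$.

**Proposition 3.**
Suppose that $C$ is unsatisfiable. Let $|\Lambda|\le L$, where $L\ge1$, and consider a tree solution whose root $\mu$ has mass 1.

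(i) If $P\ge2bL$, then some leaf of positive mass is light.

(ii) The root $\mu$ is a sum of leaves, among which those that are not light have total mass at most $2^{s+k^2}\cdot2bLD/P$.

(Proof)
We first show that every local solution $\lambda$, every $k$-element set $J$ and all values $y_j^*$ satisfy
$$\max_{j\in J}\lambda_j(Y-\{y_j^*\})\ \ge\ 2^{-(s+k^2)}|\lambda|.\tag{1}$$
Evaluate the subcircuit of $J$ on the values $y_j^*$. Define the error of a wire as the measure of the values other than the one obtained. The error of a gate is at most the sum of the errors of its arguments, so each gate at most doubles the largest error. The value obtained at the output is not 1, so the output has error $|\lambda|$. This proves (1).

Say that a prime $p$ *confuses* $y$ if $y\equiv y'\pmod p$ for some $y'\in\Lambda-\{y\}$. A positive integer below $2^{2b}$ has fewer than $2b$ prime factors. Hence each $y$ is confused by fewer than $2bL$ primes.

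For (i), descend from the root. Let $\lambda$ be the current local solution, at depth $j-1$. Choose $y$ in the support of $\lambda_j$, outside $\Lambda$ if possible. Choose $p$ not confusing $y$, and move to the child $(p,y\bmod p)$. This child gives $y$ positive measure. If $y\notin\Lambda$, its $j$-th measure vanishes on $\Lambda$. Otherwise its $j$-th measure is supported on $y$ alone.

At the leaf we reach, every input with positive measure on $\Lambda$ is therefore supported on one value. By (1), there are fewer than $k$ such inputs.

For (ii), let $Y_p$ be the set of values confused by $p$. By averaging, one of the $P$ primes satisfies $\sum_j\mu_j(Y_p)\le2bLD/P$. The leaves reached by using this $p$ at every level sum to $\mu$. In such a leaf $\lambda$, each $\lambda_j$ is supported on one residue class. If this support contains $y_j^*\in\Lambda$, then all its other elements belong to $Y_p$. Thus, if $\lambda$ is not light, (1) gives $|\lambda|\le2^{s+k^2}\sum_j\lambda_j(Y_p)$. Summing over these leaves proves (ii). □

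The last ingredient is an explicit table without large constant subtables. We follow Raz's approach to bipartite Ramsey colorings with a constant number of colors [21], in which a condenser [6, 21] is followed by a small-bias construction. We use Zuckerman's point-line condenser [24] and the powering construction of [4].

We need the incidence theorem of [8, 9], in the form used in [24]: *there are constants $\alpha\in(0,1/2)$ and $c\geq 1$ such that, for every prime $p$ and every $M\le p^{1.9}$, at most $M$ points and at most $M$ lines of $\mathbb F_p^2$ have at most $cM^{3/2-\alpha}$ incidences.* We may take $\alpha$ and $c$ rational.

**Proposition 4.**
There are an integer $R$ and a rational $\gamma\in(0,1)$, computable from $k$, with the following property. For large $q$ and any $n\le q^\gamma$, one can construct in time $q^{O(1)}$ a table $E:[n]\times\mathbb F_q\to\{0,1\}^R$ such that, for every $S\subseteq[n]$ of size $b$, fewer than $q^{1/k}$ elements $a$ make $E(\cdot,a)$ constant on $S$.

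(Proof)
Consider a universe of size $U$. Let $p$ be the least prime with $p^3\ge U$, so that $U\ge(p/2)^3$. Embed the universe in $\mathbb F_p^3$. Send $(u,v,w)$ by one map to the line with slope $u$ and intercept $v$, and by a second map to the point $(w,uw+v)$. Each map goes into a universe of size $U'=p^2$.

Let $X$ have at least $U^\rho$ elements, where $1/k\le\rho\le0.9$, and let $M$ be the size of its larger image. Distinct triples give distinct incidences. Hence either $M>p^{1.9}$, or
$$cM^{3/2-\alpha}\ge|X|\ge(U')^{3\rho/2}/8.$$
Since $(3/2)/(3/2-\alpha)\ge1+2\alpha/3$, in both cases $M\ge(U')^{\min\{0.9,\,(1+\alpha/2)\rho\}}$ for large $U$.

Start with $\mathbb F_q$ and repeat this step $l$ times, where $l$ is least with $(1+\alpha/2)^l/k\ge0.9$. We obtain $R=2^l$ maps $\psi_1,\dots,\psi_R$ into a universe whose size, again denoted $U$, satisfies $q^{(2/3)^l}\le U\le q$. Every set of at least $q^{1/k}$ elements has an image of size at least $U^{0.9}$ under one of these maps. Put $\gamma=(2/3)^l/3$, so that $n\le U^{1/3}$.

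Let $h=\lceil\frac12\log U\rceil\le b$, and embed the last universe in $\mathbb F_{2^h}^2$. Define $\phi_i(u,v)=\mathrm{Tr}(u^iv)\in\mathbb F_2$ and
$$E(i,a)=\bigl(\phi_i(\psi_1(a)),\dots,\phi_i(\psi_R(a))\bigr).$$
For nonempty $S'\subseteq S$, the average of $(-1)^{\sum_{i\in S'}\phi_i(u,v)}$ is the fraction of $u$ with $\sum_{i\in S'}u^i=0$, which is at most $n2^{-h}$. By Fourier expansion, the number of pairs $(u,v)$ at which all $\phi_i$ with $i\in S$ agree is at most
$$2\cdot2^{2h}(2^{-b}+n2^{-h})\le8n\sqrt U<U^{0.9}.$$
If $E(\cdot,a)$ is constant on $S$, then every $\psi_r(a)$ is such a pair. Hence there are fewer than $q^{1/k}$ such elements $a$. □

**Theorem 1.**
Unless $FPT=W[P]$, no polynomial time algorithm approximates Problem 1 within $o(n/\log n)$, even on 0-1 points. The same holds for Problem 2 with $\Sigma=\{0,1\}$.

(Proof)
Let $C$ be an instance of Problem 3 with $q$ large. Let $2\le n\le q^\gamma$, and take $E$ from Proposition 4. Set
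$$D=k,\qquad Z=\{0,1\}^R,\qquad L=\lceil q^{1/k}\rceil,\qquad P=2bL.$$
Then $P^{3D}\le(4b)^{3k}q^3\le q^4$. Let $\mathcal L_i$ consist of $\mathcal Q$ and the following conditions on the root $\mu$:
$$|\mu|=1,\qquad\mu_j(a,\zeta)=0\quad\text{whenever }j\in[k]\text{ and }E(i,a)\ne\zeta.$$
Apply Proposition 2. The construction takes time $q^{O(1)}$. With $K=2^{Rk}$, we claim that
$$C\text{ satisfiable}\ \Rightarrow\ OPT\le K,\qquad C\text{ unsatisfiable}\ \Rightarrow\ OPT\ge n/b.\tag{2}$$

Suppose $C(x)=1$. The system $\mathcal L_i$ is satisfied by the integral solution for $(x,\zeta)$ with $\zeta_j=E(i,a_j)$. There are $K$ choices of $\zeta$, so $[n]$ is a union of $K$ feasible sets.

Suppose that $C$ is unsatisfiable and a set $S$ of size $b$ is feasible. Let $\Lambda$ consist of the pairs $(a,\zeta)$ with $E(i,a)=\zeta$ for all $i\in S$. Then $|\Lambda|\le L$. In a common solution, all $k$ inputs are supported on $\Lambda$ at the root, and hence at every leaf. This contradicts Proposition 3(i). By Proposition 2(ii), every separable set has at most $b$ points, which proves (2).

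Now take $n=\lfloor q^\gamma\rfloor$, so that $b\le(2/\gamma)\log n$. For satisfiable $C$, an algorithm with factor $n/(g(n)\log n)$ returns fewer than $n/b$ halfspaces once $g(n)>2K/\gamma$. This inequality holds for large $q$. By (2), Problem 3 is then in $FPT$. □

## 3 Hardness Results for Two Halfspaces

In Theorem 1, a positive point prescribes several bits, and the satisfiable case needs one halfspace for each pattern. To use only two halfspaces, we let a point prescribe just the majority of $D$ signs. A few fixed signs cannot force the majority if the other signs have nearly unbiased low moments. This principle is familiar from randomness extraction [23]. Here a single cubic polynomial expresses it.

Throughout this section,
$$D=12k^2+1,\qquad Z=\{-1,1\},\qquad t=\lceil2D^6\ln(8n(Dq)^3)\rceil.$$
Choose independent uniform signs $\sigma(i,j,a)$ for $i\in[n]$, $j\in[D]$ and $a\in\mathbb F_q$. A *term* is a set $M$ of one, two or three pairs $(j,a)$ with distinct first entries. Put $\sigma_i(M)=\prod_{(j,a)\in M}\sigma(i,j,a)$. The term is *biased on* $S\subseteq[n]$ if $|\sum_{i\in S}\sigma_i(M)|>|S|/D^3$.

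**Proposition 5.**
With probability at least $1-4^{-t}$, for every $S$ of size $t$, the terms biased on $S$ contain at most $3t$ pairs altogether.

(Proof)
Otherwise, for some $S$, we can choose biased terms $M_1,\dots,M_t$, each containing a pair absent from the earlier ones. For a fixed $S$ and a fixed sequence of this kind, the vectors $(\sigma_i(M_l))_{i\in S}$ are independent and uniform. By Hoeffding's inequality, each term is biased with probability at most
$$2e^{-t/(2D^6)}\le\frac1{4n(Dq)^3}.$$
There are at most $n^t(Dq)^{3t}$ choices of $S$ and the sequence. The union bound finishes the proof. □

We call the signs *good* if they have this property. For inputs $y_j=(a_j,\zeta_j)$, put
$$W_i=\sum_{j=1}^D\zeta_j\sigma(i,j,a_j),\qquad A_i=W_i(W_i-2k)^2.$$
Since the summands are signs, expansion gives
$$A_i=\sum_{T\subseteq[D],\ |T|\le3}c_{|T|}\prod_{j\in T}\zeta_j\sigma(i,j,a_j),$$
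where
$$c_0=-4kD,\qquad c_1=3D-2+4k^2,\qquad c_2=-8k,\qquad c_3=6.$$
For a local solution $\lambda$, define the linear form $A_i(\lambda)$ by integrating the summand of each $T$ against the measure of the wires $\{y_j\mid j\in T\}$.

If $C(x)=1$, consider the two integral solutions with $\zeta=\pm(1,\dots,1)$. Their values of $W_i$ are opposite odd integers. Therefore,
$$\text{for every }i,\text{ one of these two solutions has }A_i\ge1\text{ at the root.}\tag{3}$$

**Proposition 6.**
Suppose that the signs are good and $|S|=t$. Let $\bar A=\frac1t\sum_{i\in S}A_i$. There is $\Lambda\subseteq Y$ with $|\Lambda|\le6t$ such that $\bar A(\lambda)\le-|\lambda|$ for every light local solution $\lambda$. Moreover, $\bar A(\lambda)\le2D^3|\lambda|$ for every local solution $\lambda$.

(Proof)
Let $\Lambda$ consist of all $(a,\pm1)$ such that $a$ occurs in a term biased on $S$. By homogeneity, assume $|\lambda|=1$. Write
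$$\bar A(\lambda)=-4kD+\sum_{1\le|T|\le3}c_{|T|}m_T,$$
where $m_T$ is the integral of $\frac1t\sum_{i\in S}\prod_{j\in T}\zeta_j\sigma(i,j,a_j)$. We have $|m_T|\le1$ and
$$\sum_{1\le|T|\le3}|c_{|T|}|\le4D^2+4kD^2+D^3\le2D^3.$$
This gives the second assertion.

Let $\lambda$ be light and $F=\{j\mid\lambda_j(\Lambda)>0\}$, so that $|F|<k$. If $T\not\subseteq F$, every assignment to $T$ of positive measure has a value outside $\Lambda$. Its term is not biased, and so $|m_T|\le D^{-3}$. These sets contribute at most 2 in total. The sets $T\subseteq F$ contribute at most $k(3D+4k^2)+4k^3+k^3$. Hence $\bar A(\lambda)\le9k^3+2-kD\le-1$. □

**Theorem 2.**
Unless $W[P]\subseteq BPFPT$, no randomized polynomial time algorithm finds, with probability at least $2/3$, a solution of size $o(n/\log n)$ for every instance of Problem 1 with 0-1 points and $OPT\le2$. The same holds for Problem 2 with $\Sigma=\{0,1\}$.

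(Proof)
Let $C$ be an instance of Problem 3 with $q$ large, and let $2\le n\le q$. Set $L=6t$ and $P=2bL$. Then $P=O_k(b^2)$, so $P^{3D}\le q$. Let $\mathcal L_i$ consist of $\mathcal Q$, the condition that the root has mass 1, and the inequalities $A_i(\mu^\nu)\ge0$ for all leaves $\nu$. Apply Proposition 2. This takes time $q^{O(1)}$.

Suppose that $C$ is satisfiable. Each leaf of an integral solution equals either the root or zero. By (3), $[n]$ is a union of two feasible sets, so $OPT\le2$.

Suppose that $C$ is unsatisfiable, the signs are good, and a set $S$ of size $t$ is feasible. Take $\Lambda$ from Proposition 6. By Proposition 3(i), a common solution has a light leaf $\lambda$ of positive mass. Then $\bar A(\lambda)<0$, although $A_i(\lambda)\ge0$ for all $i\in S$. Hence no such $S$ exists, and $OPT\ge n/t$ by Proposition 2(ii).

Take $n=q$, so that $t=O_k(\log n)$. Run the supposed algorithm for its polynomial time bound, and accept if it returns a valid solution of size less than $n/t$. For large $q$, a satisfiable circuit is accepted with probability at least $2/3$, and an unsatisfiable one with probability at most $4^{-t}$. □

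If the points need not be 0-1, almost all examples can be made positive.

**Theorem 3.**
Fix $\epsilon>0$. Unless $W[1]\subseteq BPFPT$, no randomized polynomial time algorithm finds, with probability at least $2/3$, a solution of size $o(n/\log n)$ for every instance of Problem 1 with $OPT\le2$ and $m,d\le n^\epsilon$.

(Proof)
We reduce from Problem 3 with $s\le k^2$. Let $n=q^\beta$, where the integer $\beta$ is chosen below. Set $L=6t$ and $P=2^{2k^2}\cdot6bLD^4$. For fixed $\beta$, we again have $P=O_k(b^2)$. Thus, for large $q$, the system $\mathcal Q$ has at most $q^{\beta_0}$ variables and inequalities, where $\beta_0$ is an absolute constant. Fix $\beta\ge(\beta_0+1)/\epsilon$.

Add a variable $v_*$ and the equation $v_*=0$, and write the resulting system as $\boldsymbol u\cdot\boldsymbol v\le0$ for $\boldsymbol u\in G$. Let $\boldsymbol p_i$ be the coefficient vector of $A_i(\mu)+iv_*$, where $\mu$ is the root. The last term makes these points distinct. Define
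$$POS=\{\boldsymbol p_1,\dots,\boldsymbol p_n\},\qquad NEG=\{\boldsymbol 0\}\cup\{H\boldsymbol u\mid\boldsymbol u\in G\},$$
where $H=2((d+1)\max\{n,4kD\})^{d+2}$ and $d$ is the number of variables. Then $m,d\le n^\epsilon$, and the construction takes time $q^{O(1)}$.

If $C$ is satisfiable, the two solutions $\boldsymbol v$ in (3) give halfspaces $\boldsymbol v\cdot\boldsymbol x\ge1$ that cover $POS$ and avoid $NEG$.

Suppose that $C$ is unsatisfiable, the signs are good, and the points indexed by a set $S$ of size $t$ are separable. A separating halfspace avoids $\boldsymbol 0$, so it can be written $\boldsymbol v\cdot\boldsymbol x\ge1$. Then $\boldsymbol p_i\cdot\boldsymbol v\ge1$ for $i\in S$, and $\boldsymbol u\cdot\boldsymbol v<1/H$ for $\boldsymbol u\in G$. By Proposition 1, there is a tree solution whose root satisfies $A_i(\mu)\ge1$ for all $i\in S$. This root is nonzero, so after scaling we have $|\mu|=1$ and $\bar A(\mu)>0$.

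Take $\Lambda$ from Proposition 6. By Proposition 3(ii), $\mu$ is a sum of leaves in which those that are not light have total mass $\rho\le1/(3D^3)$. Hence
$$\bar A(\mu)\le-(1-\rho)+2D^3\rho<0,$$
a contradiction. Every solution therefore has at least $n/t$ halfspaces, where $t=O_k(\log n)$. We conclude as in Theorem 2. □

The reductions also apply to superpolynomial running times. ETH asserts that, for some $\delta>0$, 3SAT with $w$ variables cannot be decided in time $O(2^{\delta w})$. Randomized ETH asserts the same for bounded-error algorithms.

**Theorem 4.**
Let $\tau$ be a positive integer function computable in time $n^{O(1)}$, with $\tau(n)\le n$, $\tau(n+1)\le2\tau(n)$ and $\tau(n)/\log n\to\infty$. Under ETH, Problem 1 on 0-1 points cannot be approximated within $\lceil n/\tau(n)\rceil$ in time $2^{o(\tau(n))}|I|^{O(1)}$. Under randomized ETH, this holds even when $OPT\le2$.

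(Proof)
Fix $k$. A 3CNF formula with $w$ variables gives an instance of Problem 3 with $b=\lceil w/k\rceil$ once $w$ is large. Apply the reduction of Theorem 1 with the least $n$ such that $\tau(n)>2Kb$. For large $w$, the conditions on $\tau$ give $n\le q^\gamma$ and $\tau(n)\le4Kb$.

On a satisfiable formula, the supposed algorithm returns at most $2Kn/\tau(n)<n/b$ halfspaces. By (2), it decides satisfiability in time $2^{o(b)}q^{O(1)}=2^{O(w/k)}$. Since $k$ is arbitrary, this contradicts ETH.

For the second assertion, let $t_0=O_k(b)$ be the value of $t$ at $n=q$. Apply the reduction of Theorem 2 with the least $n$ such that $\tau(n)>4t_0$. Then $n\le q$ and $\tau(n)\le8t_0$. A satisfiable formula yields at most $4n/\tau(n)<n/t$ halfspaces, and the same time bound follows. □

## 4 Approximation Algorithms in d-Dimensions

We now show that neither the factor nor the assumption in Theorems 1 and 2 can be improved. We assume that each single positive point is separable, since otherwise there is no solution. The first algorithm is the standard partitioning method for hereditary problems [14].

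**Theorem 5.**
For every integer $\tau\in[n]$, Problem 1 can be approximated within $\lceil n/\tau\rceil$ in time $3^\tau|I|^{O(1)}$. In particular, it can be approximated within $O(n/\log n)$ in polynomial time.

(Proof)
Split $POS$ into $\lceil n/\tau\rceil$ groups of at most $\tau$ points. In each group, test all subsets for separability, and find a smallest partition into separable sets by dynamic programming over subsets. No group needs more than $OPT$ halfspaces. □

If $FPT=W[P]$, groups of superlogarithmic size can be handled greedily.

ALGORITHM 1
&emsp;$X\leftarrow POS$;
&emsp;**while** $|X|\ge\tau$ **do**
&emsp;&emsp;Choose $X'\subseteq X$ with $|X'|=\tau$;
&emsp;&emsp;Find a largest separable subset $S$ of $X'$;
&emsp;&emsp;Output a halfspace for $S$, and let $X\leftarrow X-S$;
&emsp;Output one halfspace for each point left in $X$;

**Theorem 6.**
If $FPT=W[P]$, then Problem 1 can be approximated within $o(n/\log n)$ in polynomial time. If $W[P]\subseteq BPFPT$, the same factor is attained in randomized polynomial time.

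(Proof)
Each iteration of Algorithm 1 removes at least $\tau/OPT$ points. Its approximation factor is therefore at most $n/\tau+\tau$.

Suppose that Problem 3 is decided in time $f(k)q^{O(1)}$. Spend $n$ steps computing $f(2),f(3),\dots$. Let $g(n)$ be the largest $k\le\log n$ for which $f(k)$ has been computed and is at most $n$. For all but finitely many $n$ this is defined, and $g$ is nondecreasing and unbounded. Put $\tau=g(n)\lfloor\log n\rfloor$. The factor is then at most $3n/(g(n)\log n)$ for large $n$.

A largest separable subset of $X'$ can be found by $O(\tau)$ questions of the following form: is there a separable subset of a given size that includes some specified points and excludes others? Since linear programming takes polynomial time, each question is the satisfiability of a Boolean circuit with $\tau$ inputs and size $|I|^{O(1)}$. Take a power of two $q=|I|^{O(1)}$ that is at least $n$ and at least the number of gates. The $\tau$ input bits fit into $g(n)$ words. The question is thus answered in time $f(g(n))q^{O(1)}\le nq^{O(1)}$.

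In the randomized case, repeat each question and take the majority answer. □

Combining Theorems 1, 2 and 6, we have:

**Corollary 1.**
The following hold for Problem 1, for its restriction to 0-1 points, and for Problem 2.

(i) A polynomial time algorithm with approximation factor $o(n/\log n)$ exists if and only if $FPT=W[P]$.

(ii) A randomized polynomial time algorithm that finds a solution of size $o(n/\log n)$ whenever $OPT\le2$ exists if and only if $W[P]\subseteq BPFPT$.
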